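# Gradient Temporal Difference with Momentum on a Single Trajectory: Flutter and a Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference (Gradient TD) algorithms with heavy ball momentum are known to converge on independent samples. We ask whether a schedule that works on independent samples also works when the same transitions arrive along a trajectory. With vanishing step sizes one expects that it does. We show that it need not. On a nine-state on-policy problem and with one fixed schedule, the momentum versions of GTD, GTD2 and TDC converge on independent samples and diverge on a trajectory. The cause is a vanishing non-symmetric term that serial correlation adds to the Hessian. We compute the exact threshold and growth rate of this instability. We then prove a sharp law for power-law schedules with step size $\alpha_t$ and momentum $\eta_t$. The auxiliary step size can be chosen to give convergence on every Markov problem if and only if $(1-\eta_t)/\alpha_t^{3/4}\to\infty$. On independent samples the exponent $3/4$ improves to $1$.

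## 1 Introduction

A reinforcement learning agent that evaluates a policy usually learns from one long trajectory. With linear function approximation, the Gradient TD algorithms GTD, GTD2 and TDC (Sutton et al. 2008, 2009) solve this task even off-policy. They are stochastic approximation (SA) schemes with a main iterate $\theta_t$ and an auxiliary iterate $u_t$, whose step sizes are $\alpha_t$ and $\beta_t$.

SA schemes are commonly analyzed through a limiting ODE (Benveniste et al. 1990; Borkar and Meyn 2000). That ODE depends on the data only through their stationary law. For this reason, independent sampling is usually regarded as a convenience that does not affect convergence.

Deb and Bhatnagar (2021a) added a heavy ball term $\eta_t(\theta_t-\theta_{t-1})$, with $\eta_t\to1$, to the three algorithms and proved almost sure (a.s.) convergence on independent samples. We study whether independence can be dropped.

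The following heuristic shows why it might matter. For small friction $1-\eta_t$, the main iterate oscillates with frequency of order $\sqrt{\alpha_t}$. The auxiliary iterate lags behind it, which feeds the oscillation at rate $\alpha_t/\beta_t$. A larger $\beta_t$ reduces the lag. On a trajectory, however, it also correlates $u_t$ with the next sample and perturbs the Hessian by a non-symmetric term of order $\beta_t$. Such a force can feed the oscillation at rate $\beta_t\sqrt{\alpha_t}$, an effect called *flutter* in mechanics. The product of the two rates is $\alpha_t^{3/2}$, so one of them is at least $\alpha_t^{3/4}$.

### 1.1 Our Contribution

- We identify a constant $\chi$ of the problem such that, when the lag is negligible, the boundary between convergence and divergence is $1-\eta_t\sim\chi\beta_t\sqrt{\alpha_t}$. We also find the exact growth rate (Theorem 6). The step sizes need not be square summable.
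- We prove the three-quarters law for all three algorithms (Theorem 7).
- We give an on-policy example that converges on independent samples and diverges on a trajectory. Flutter requires a repeated Hessian eigenvalue, but all feature maps near the example suffer very large transients (Section 5).

## 2 Preliminaries

Let $Y_t$ be the transition observed at time $t$, with features $\phi_t,\phi_t'\in\mathbb R^d$ and reward $r_{t+1}$. Let $\gamma\in(0,1)$ be the discount factor. Put $A_t=\phi_t(\gamma\phi_t'-\phi_t)^T$ and $b_t=r_{t+1}\phi_t$. The algorithms of Deb and Bhatnagar (2021a) are

$$\theta_{t+1}=\theta_t+\alpha_tF_t+\eta_t(\theta_t-\theta_{t-1}),\qquad F_t=\iota(A_t\theta_t+b_t)-B_tu_t,\tag{1}$$

$$u_{t+1}=u_t+\beta_t(A_t\theta_t+b_t-C_tu_t),\tag{2}$$

with the following coefficients.

| | $\iota$ | $B_t$ | $C_t$ |
|---|---|---|---|
| **GTD-M** | 0 | $A_t^T$ | $I$ |
| **GTD2-M** | 0 | $A_t^T$ | $\phi_t\phi_t^T$ |
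| **TDC-M** | 1 | $\gamma\phi_t'\phi_t^T$ | $\phi_t\phi_t^T$ |

Off-policy, $A_t$, $b_t$ and $B_t$ each carry one factor of the importance weight. We write $A_t=A(Y_t)$ and so on, and a bar denotes the stationary mean. In all cases $\bar B=\bar A^T+\iota\bar C$.

A positive sequence is *regular with exponent $a$* if $x_t\sim ct^{-a}$ for some $c>0$ and $x_{t+1}/x_t=1+O(1/t)$. We write $x\ll y$, $x\lesssim y$ or $x\asymp y$ when $x_t/y_t$ has a zero, finite, or finite positive limit. Define the friction, the effective step size and the frequency by

$$\mu_t=1-\eta_t,\qquad \tau_t=\alpha_t/\mu_t,\qquad \omega_t=\sqrt{\alpha_t}=\sqrt{\mu_t\tau_t}.$$

**𝒜1.** $(Y_t)$ is a finite, irreducible, aperiodic Markov chain with kernel $P$, and $\bar A$ is invertible.

**𝒜2.** The sequences $\beta_t,\mu_t,\tau_t$ are regular with exponents in $(0,1)$.

Both assumptions hold throughout. 𝒜1 includes independent sampling and implies that $\bar C$ is positive definite. Deb and Bhatnagar take $\eta_t=(\varrho_t-w\alpha_t)/\varrho_{t-1}$ and $\xi_t=\alpha_t/\varrho_t$. For power laws with exponents in $(0,1)$ and $w>0$, this satisfies 𝒜2 with $\mu_t\sim w\xi_t$ and $\tau_t\sim\varrho_t/w$.

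Let $p_t=\theta_t-\theta_{t-1}$. The state $\psi_t=(\theta_t,p_t,u_t)$ evolves by affine maps whose linear parts tend to an invertible matrix. Fix any $t_0$ beyond which they are always invertible.

The algorithm *converges* if $\theta_t\to\theta^\star=-\bar A^{-1}\bar b$ a.s. from every initial state. It *diverges at rate $\sigma\kappa_t$*, where $\sigma>0$, if from Lebesgue almost every state at time $t_0$,

$$\limsup_{t\to\infty}\frac{\log|\theta_t|}{\sum_{k\le t}\kappa_k}=\sigma\quad\text{a.s.}$$

In the proofs we translate $\theta$ so that $\theta^\star=0$ and $\bar b=0$.

## 3 Gradient TD with Momentum on a Trajectory

The Hessian of the Gradient TD objective is, up to a constant factor, $H=\bar A^T\bar C^{-1}\bar A$. Define

$$G=\bar B\bar C^{-1},\qquad N=G\bar C^{-1}\bar A,\qquad D=A-C\bar C^{-1}\bar A,\qquad \tilde D=B-GC.$$

The functions $D$ and $\tilde D$ have mean zero, and $\tilde D=D^T$ on-policy. Serial correlation enters through

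$$\Gamma=\sum_{k\ge1}\mathbb E[\tilde D_kD_0],$$

computed for the stationary chain. For an eigenvalue $h$ of $H$, let $\Gamma_h$ and $N_h$ be the orthogonal compressions of $\Gamma$ and $N$ to $\ker(H-hI)$. The *flutter constant* is

$$\chi=\max_h\ \max_{\lambda\in\operatorname{spec}\Gamma_h}\frac{|\operatorname{Im}\lambda|}{\sqrt h}.\tag{3}$$

The next lemma constructs the Hessian that the algorithm actually experiences.

**Lemma 1.** *For small $\beta$ there is a matrix function $W_\beta(y)=G_\beta+\beta V_\beta(y)$, with $G_\beta,V_\beta$ analytic in $\beta$ and $G_0=G$, such that*

$$W_\beta=\beta B+(PW_\beta)(I-\beta C).\tag{4}$$

*Moreover,*

$$H_\beta:=\overline{(PW_\beta-\iota I)A}=H+\beta\Gamma+O(\beta^2).\tag{5}$$

*If $P\tilde D=0$, then $H_\beta=H$.*

*Proof.* Equation (4) follows from

$$V-PV+(G_\beta+\beta PV)C=B,\qquad \bar V=0.\tag{6}$$

This is a square linear system for a matrix $G_\beta$ and a mean-zero function $V$. It is nonsingular at $\beta=0$: averaging the homogeneous equation gives $G_0\bar C=0$, and then $V=PV$ forces $V=0$. Hence it has a unique analytic solution near $0$, with $G_0=G$ and $V_0=\sum_{k\ge0}P^k\tilde D$.

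Averaging (6) gives $G_\beta=G-\beta\,\overline{(PV_\beta)C}\,\bar C^{-1}$. Since $(G-\iota I)\bar A=H$, we obtain $H_\beta=H+\beta\,\overline{(PV_\beta)D}$, which proves (5). If $P\tilde D=0$, then $(G,\tilde D)$ solves (6) for every $\beta$, so $PV_\beta=0$. ∎

**Remark 1.** The condition $P\tilde D=0$ holds for independent samples. It also holds for on-policy GTD2-M and TDC-M when the expected next feature vector is a linear function of the current one, as with tabular features.

## 4 Convergence Analysis

We first give a criterion that detects both convergence and divergence. We apply it to the underdamped setting $\mu\ll\omega$, and then derive the main theorems.

### 4.1 A General Criterion

We use coordinates $(z_t,e_t)=L_t\psi_t$, where $L_t$ is deterministic and $\|L_t^{\pm1}\|$ grows at most polynomially. Here $z$ is slow, and $e$ is fast and may be absent.

A *test solution* starts at a time $s$ from a deterministic state with $|z_s|\le1$ and $|e_s|\le1/s$. For such a solution put

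$$R_t=1+\max_{s\le k\le t}(|z_k|+|e_k|).$$

The symbols $O$ and $o$ denote deterministic bounds in $t$ that depend neither on $s$ nor on the test solution. A bound holds *with high probability* (w.h.p.) if it holds for all $t\ge s$ outside an event whose probability tends to $0$ as $s\to\infty$, uniformly over test solutions.

Let $\kappa$ be regular with exponent in $(0,1)$. We write $\mathcal N(\kappa)$ for any term $M_{t+1}+\varepsilon_t$ such that:

- $M_{t+1}$ is a martingale difference for $\mathcal F_t=\sigma(Y_k:k\le t)$, and $|M_{t+1}|^2=O(t^{-\epsilon}\kappa_t)R_t^2$ for some $\epsilon>0$;
- $\varepsilon_t=o(\kappa_t)R_t$ w.h.p.

In particular, $O(1/t)R_t$ is $\mathcal N(\kappa)$. We say that $x$ *follows* $(\kappa,S)$ if some $\hat x_t=x_t+o(1)R_t$ satisfies

$$\hat x_{t+1}=(I+\kappa_tS)\hat x_t+\mathcal N(\kappa).$$

Consider the following conditions.

**(B1)** $e_t=o(1)R_t$ w.h.p.

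**(B2)** $z$ follows $(\kappa,S)$.

**Theorem 2.**

*(i) If a block $x$ of $e$ follows some $(\kappa',S')$ with $S'$ Hurwitz, then $x_t=o(1)R_t$ w.h.p.*

*(ii) Assume (B1) and (B2), and let $\sigma$ be the largest real part of an eigenvalue of $S$. If $\sigma<0$, then $(z_t,e_t)\to0$ a.s. from every initial state. If $\sigma>0$, the algorithm diverges at rate $\sigma\kappa_t$.*

*Proof.* See Appendix A1. ∎

Two standard devices help to verify these conditions. The first is the Poisson equation (Benveniste et al. 1990).

**Lemma 3.** *Let $c_t$ be regular, and let $f(t,y)$ be bounded with $f(t+1,y)-f(t,y)=O(1/t)$. Let $X_t=O(R_t)$ be predictable, with increments $O(\epsilon_t)R_t$, where $1/t\lesssim\epsilon_t\lesssim1$. Then*

$$c_tf(t,Y_t)X_t=c_t\bar f(t)X_t+\Xi_t-\Xi_{t+1}+M_{t+1}+O(c_t\epsilon_t)R_t,$$

*where $\Xi_t$ and the martingale difference $M_{t+1}$ are $O(c_t)R_t$.*

*Proof.* Let $\hat f(t,\cdot)$ be the mean-zero solution of $\hat f-P\hat f=f-\bar f$. Take $\Xi_t=c_t\hat f(t,Y_t)X_t$ and $M_{t+1}=\Xi_{t+1}-\mathbb E[\Xi_{t+1}\mid\mathcal F_t]$. The conditional expectation equals $c_tP\hat f(t,Y_t)X_t+O(c_t\epsilon_t)R_t$. ∎

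By *averaging* a recursion we mean applying Lemma 3 and adding $\Xi_t$ to the iterate. The remaining error is $\mathcal N(\kappa)$ whenever $c^2\ll\kappa$ and $c\,\epsilon\ll\kappa$.

The second device removes a fast rotation (Bogoliubov and Mitropolsky 1961). For a real skew-symmetric $J$, let $[Z]$ be the block-diagonal part of $Z$ with respect to the complex eigenspaces of $J$. It is real when $Z$ is real.

**Lemma 4.** *Let $x_t=O(R_t)$, and suppose that $\hat x_t=x_t+o(1)R_t$ satisfies*

$$\hat x_{t+1}=(I+\nu_tJ_t+\kappa_tZ)\hat x_t+\mathcal N(\kappa).$$

*Here $\nu$ is regular with $\nu^2\ll\kappa\ll\nu$, and $J_t\to J$ are deterministic skew-symmetric matrices commuting with $[Z]$. Define orthogonal matrices by $U_{t_0}=I$ and $U_{t+1}=e^{\nu_tJ_t}U_t$. Then $U_t^Tx_t$ follows $(\kappa,[Z])$.*

*Proof.* The diagonal blocks of $Z-[Z]$ vanish, so $Z-[Z]=JK-KJ$ for some real $K$. Put $\check x_t=(I+\kappa_tK/\nu_t)\hat x_t$. Multiplying out gives

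$$\check x_{t+1}=\big(I+\nu_tJ_t+\kappa_t(Z+KJ-JK)\big)\check x_t+\mathcal N(\kappa).$$

The matrix on the right is $e^{\nu_tJ_t}(I+\kappa_t[Z])+o(\kappa_t)$. Now multiply by $U_{t+1}^T$, which commutes with $[Z]$. ∎

### 4.2 Underdamped Setting

The following assumption says that $u$ is faster than $\theta$. It is the condition $\varrho_t/\beta_t\to0$ of Deb and Bhatnagar, and we impose it only where stated.

**𝒜3.** $\tau\ll\beta$. Equivalently, $\alpha/\beta\ll\mu$.

**Lemma 5.** *Suppose $\mu\ll\omega\ll\beta$. Let $\kappa$ be one of $\mu$, $\alpha/\beta$, $\beta\omega$ with the least exponent, and put*

$$S_h=\lim_{t\to\infty}\frac1{2\kappa_t}\Big(-\mu_tI+\frac{\alpha_t}{\beta_t}N_h+\frac{i\beta_t\omega_t}{\sqrt h}\Gamma_h\Big).\tag{7}$$

*(i) Conditions (B1) and (B2) hold in coordinates with $|\theta_t|=O(|z_t|)$. The eigenvalues of $S$ are those of the matrices $S_h$ and their conjugates.*

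*(ii) Suppose also that 𝒜3 holds, and that $P\tilde D=0$ or $H$ has simple eigenvalues. Then (B1) and (B2) hold in such coordinates with $(\kappa,S)=(\mu,-I/2)$.*

*Proof.* Put

$$v_t=p_t/\omega_t,\qquad x_t=(H^{1/2}\theta_t,v_t),\qquad e_t=u_t-\bar C^{-1}\bar A\theta_t.$$

The slow coordinate will be $z_t=U_t^Tx_t$ with $U_t$ orthogonal, so $R_t$ is already determined. Steps 1–3 use only $\kappa\gtrsim\mu$ and $\kappa\gtrsim\alpha/\beta$. Note that $\omega^2=\mu\tau\ll\kappa\ll\omega$.

*Step 1: the fast iterate.* The increments of $\theta$ are $O(\omega_t)R_t=o(\beta_t)R_t$. Averaging (2) shows that $e$ follows $(\beta,-\bar C)$. Theorem 2(i) gives (B1).

*Step 2: the velocity.* The bound (B1) is too weak to resolve a force of relative size $\beta_t$, so we eliminate $u$ exactly. Write $W=W_{\beta_t}$. By (2) and (4),

$$F_t=(\iota I-PW(Y_t))(A_t\theta_t+b_t)-\frac1{\beta_t}\big(W(Y_t)u_t-PW(Y_t)u_{t+1}\big).$$

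By (1), $v_{t+1}=(1-\mu_t)v_t+\omega_tF_t+O(1/t)R_t$. Hence $\tilde v_t=v_t-(\omega_t/\beta_t)W_{\beta_t}(Y_t)u_t$ satisfies

$$\begin{aligned}\tilde v_{t+1}={}&\tilde v_t-\mu_tv_t+\omega_t(\iota I-PW(Y_t))(A_t\theta_t+b_t)\\&-\frac{\omega_t}{\beta_t}\big(W(Y_{t+1})-PW(Y_t)\big)u_{t+1}+O(1/t)R_t.\end{aligned}$$

The term containing $u_{t+1}$ is a martingale difference. It is $O(\omega_t)R_t$, because the constant part $G_{\beta_t}$ of $W$ cancels.

Average the term containing $\theta_t$, using Lemma 3 with $X_t=(\theta_t,1)$ and $c=\epsilon=\omega$. This produces

$$\hat v_t=v_t-\frac{\omega_t}{\beta_t}Gu_t+O(\omega_t)R_t\tag{8}$$

such that

$$\hat v_{t+1}=(1-\mu_t)\hat v_t-\omega_tH_{\beta_t}\hat\theta_t+\mathcal N(\kappa).\tag{9}$$

Here $\hat\theta_t=\theta_t+H_{\beta_t}^{-1}\,\overline{(PW_{\beta_t}-\iota I)b}$. Since $\bar b=0$, this shift is $O(\beta_t)$, and its increments are $O(1/t)$.

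*Step 3: the position.* We have $\theta_{t+1}=\theta_t+\omega_tv_t+O(\omega_t\mu_t+\omega_t^2)R_t$. By (B1), $Gu_t=N\theta_t+o(1)R_t$ w.h.p. Substituting (8) gives

$$\hat\theta_{t+1}=\hat\theta_t+\omega_t\hat v_t+\frac{\alpha_t}{\beta_t}N\hat\theta_t+\mathcal N(\kappa).\tag{10}$$

*Step 4: the rotation.* By (5), (9) and (10), Lemma 4 applies to $\hat x=(H^{1/2}\hat\theta,\hat v)$ with $\nu=\omega$ and

$$J_t=J=\begin{pmatrix}0&H^{1/2}\\-H^{1/2}&0\end{pmatrix},\qquad Z=\lim\frac1{\kappa_t}\begin{pmatrix}\frac{\alpha_t}{\beta_t}H^{1/2}NH^{-1/2}&0\\-\beta_t\omega_t\Gamma H^{-1/2}&-\mu_tI\end{pmatrix}.$$

The eigenspace of $J$ for $i\sqrt h$ consists of the vectors $(y,iy)$ with $Hy=hy$. The corresponding block of $Z$ is the compression of $(Z_{11}-iZ_{21}+Z_{22})/2$, which is $S_h$. This proves (i).

For (ii), take $\kappa=\mu$. In both cases $H_\beta=Q_\beta\Omega_\beta^2Q_\beta^{-1}$ for real matrices analytic in $\beta$, with $\Omega_\beta$ symmetric, $Q_0=I$ and $\Omega_0=H^{1/2}$. This follows from Lemma 1 when $P\tilde D=0$. In the other case it holds because simple real eigenvalues and their eigenvectors stay real and analytic under a real analytic perturbation.

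Use $\hat x=(\Omega_{\beta_t}Q_{\beta_t}^{-1}\hat\theta,\,Q_{\beta_t}^{-1}\hat v)$, and form $J_t$ with $\Omega_{\beta_t}$ in place of $H^{1/2}$. By 𝒜3, equations (9) and (10) now give $Z=\operatorname{diag}(0,-I)$. Thus $[Z]=-I/2$, which commutes with every $J_t$, and Lemma 4 applies. ∎

### 4.3 The Flutter Threshold

**Theorem 6.** *Assume 𝒜1–𝒜3, and let*

$$\ell=\lim_{t\to\infty}\frac{1-\eta_t}{\beta_t\sqrt{\alpha_t}}\in[0,\infty].$$

*The following hold for GTD-M, GTD2-M and TDC-M.*

*(i) If $\ell>\chi$, the algorithm converges.*

*(ii) If $\ell<\chi$, it diverges at rate $\frac12(\chi-\ell)\beta_t\sqrt{\alpha_t}$.*

*(iii) If $P\tilde D=0$ (as for independent samples), or if $H$ has simple eigenvalues, it converges for every $\ell$.*

*Proof.* We distinguish three cases.

*Case $\mu\ll\omega$.* Then $\omega\ll\tau\ll\beta$, so Lemma 5 applies. By 𝒜3, the middle term of (7) disappears. If $\ell=\infty$, then $S_h=-I/2$. Otherwise we may take $\kappa=\beta\omega$, and

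$$S_h=\tfrac12\big(-\ell I+ih^{-1/2}\Gamma_h\big).$$

The spectrum of $\Gamma_h$ is closed under conjugation, so $\sigma=(\chi-\ell)/2$. Theorem 2 gives (i) and (ii). Together with Lemma 5(ii), it gives (iii).

In the other two cases $\ell=\infty$, and we must prove convergence. Put $v=p/\tau$ and $e=u-\bar C^{-1}\bar A\theta$. Then

$$\theta_{t+1}=\theta_t+\tau_tv_t+o(\tau_t)R_t,\qquad v_{t+1}=v_t+\mu_t(F_t-v_t)+O(1/t)R_t.$$

Since $\tau\ll\beta$, the argument of Step 1 gives $e_t=o(1)R_t$ w.h.p. Averaging replaces $F_t$ by $-H\theta_t-\bar Be_t$.

*Case $\mu\asymp\omega$.* Let $c=\lim\mu_t/\tau_t\in(0,\infty)$. Then $z=(\theta,v)$ follows $(\tau,S)$ with $S(\theta,v)=(v,-cH\theta-cv)$. The eigenvalues solve $\lambda^2+c\lambda+ch=0$, so $S$ is Hurwitz.

*Case $\mu\gg\omega$.* Now $\tau\ll\mu$. Take $z=\theta$, with a second fast block $e'=v+H\theta$. This block follows $(\mu,-I)$, so $e'_t=o(1)R_t$ w.h.p. Therefore $\theta$ follows $(\tau,-H)$.

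In both cases Theorem 2 gives convergence. ∎

**Remark 2.** If $\ell<\infty$, then $\mu\lesssim\beta^2\tau\ll\beta^3$, so $\beta_t$ has exponent below $1/3$. Square-summable schedules satisfying 𝒜2 and 𝒜3 are therefore safe on a trajectory, even without the condition $\beta_t/\xi_t\to0$ of Deb and Bhatnagar. The three-timescale schedules in their experiments are not square summable, but have $\ell=\infty$ and are also covered.

### 4.4 The Three-Quarters Law

We now let $\beta_t$ be chosen freely, without assuming 𝒜3.

**Theorem 7.** *Fix one of the three algorithms, and fix $\alpha_t,\eta_t$ as in 𝒜2.*

*(i) If $1-\eta\gg\alpha^{3/4}$, then with $\beta_t=\alpha_t^{1/4}$ the algorithm converges on every problem satisfying 𝒜1.*

*(ii) Otherwise, for every $\beta_t$ allowed by 𝒜2, it diverges on the trajectory of an on-policy problem with nine states and two features. If $1-\eta\ll\alpha^{3/4}$, one fixed problem serves for all three algorithms and all such schedules.*

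*(iii) On independent samples, the choice $\beta_t=\sqrt{\tau_t}$ gives convergence throughout the range $1-\eta\gg\alpha$ allowed by 𝒜2.*

*Proof.* In (i) we have $\tau\ll\alpha^{1/4}=\beta$ and $\ell=\infty$, so Theorem 6(i) applies. Part (iii) follows from Theorem 6(iii). Part (ii) uses the second example below and is proved in Appendix A2. ∎

## 5 Examples

Identify $\mathbb R^2$ with $\mathbb C$, write $x^*$ for the complex conjugate, and let $\zeta=e^{2\pi i/3}$. All rewards are zero.

**Example 1 (Accelerating walk).** A state is a position $q$ and a velocity $g$, both in $\{1,\zeta,\zeta^2\}$. The feature vector is $\phi=\sqrt2\,q$. The dynamics are

$$q_{t+1}=q_tg_t,\qquad g_{t+1}=g_t\ \text{ or }\ \zeta g_t,\ \text{ each with probability }1/2.$$

The chain is irreducible, since waiting at $g=\zeta$ reaches any position. It has a self-loop at $g=1$, and its stationary law is uniform. From the identity $yz^Tx=\frac12(yz^*x+yzx^*)$ we get

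$$\phi_t\phi_t^Tx=x+q_t^2x^*,\qquad A_tx=(\gamma g_t^*-1)x+q_t^2(\gamma g_t-1)x^*.\tag{11}$$

Thus $\bar A=-I$ and $\bar C=H=I$. Put $c=1$ for GTD-M and $c=0$ for the other two algorithms. Then

$$D_tx=\gamma g_t^*x+q_t^2(\gamma g_t-c)x^*,\qquad D_t^Tx=\gamma g_tx+q_t^2(\gamma g_t-c)x^*.$$

The coefficient of $x^*$ in $D_k^TD_0x$ is $q_0^2$ times a function of the velocities, so its mean is zero. Using $g^2=g^*$, we find that $\mathbb E[D_k^TD_0]$ is multiplication by

$$\gamma^2\,\mathbb E[g_kg_0^*]+\mathbb E\big[(\gamma g_0^*-c)\,g_0^*\cdots g_{k-1}^*\,(\gamma g_k-c)\big].\tag{12}$$

Let $\rho=(1+\zeta)/2$, so that $|\rho|^2=1/4$ and $\rho+\rho^*=1/2$. The first term of (12) is $\gamma^2\rho^k$. Its sum over $k\ge1$ is $i\gamma^2/\sqrt3$.

For the second term, define $\mathcal Tf(g)=g^*\,\mathbb E[f(g_1)\mid g_0=g]$. Then $\mathcal Tg=\rho$, $\mathcal T1=g^*$ and $\mathcal Tg^*=\rho^*g$. Hence

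$$\sum_{k\ge1}\mathcal T^k(\gamma g-c)=\tfrac43\Big(\gamma\big(\rho+\rho g^*+\tfrac14g\big)-c\big(g^*+\rho^*g+\tfrac14\big)\Big).$$

Multiplying by $\gamma g^*-c$ and averaging over $g$ gives $(\gamma-c)^2/3$. So $\Gamma$ is multiplication by $(\gamma-c)^2/3+i\gamma^2/\sqrt3$, and for all three algorithms

$$\chi=\gamma^2/\sqrt3.$$

**Corollary 8.** *Run any of the three algorithms on Example 1 with*

$$\alpha_t=t^{-1},\qquad\beta_t=t^{-1/8},\qquad\eta_t=1-t^{-3/4}.$$

*(i) On independent transitions drawn from the stationary law, it converges.*

*(ii) On a trajectory, from almost every state at time $t_0$,*

$$\limsup_{t\to\infty}t^{-3/8}\log|\theta_t|=\frac{4\gamma^2}{3\sqrt3}\quad\text{a.s.}$$

*(iii) There are a constant $c'>0$, a starting time and an initial state with the following property. For all small $\delta$ and every feature map within $\delta$ of $\phi$, the run on a trajectory has $\sup_t|\theta_t|\ge\exp(c'\delta^{-3/2})$ with probability at least $0.99$.*

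*Proof.* Here $\tau_t=t^{-1/4}\ll\beta_t$, $\ell=0$ and $\sum_{k\le t}\beta_k\omega_k\sim\frac83t^{3/8}$. Theorem 6 gives (i) and (ii).

In (iii), the coefficients of the recursion change by $O(\delta)$. So do $G_\beta$, $V_\beta$ and $H_\beta$, uniformly for small $\beta$. For $t\le\delta^{-4}$ we have $\delta\le\beta_t^2$, so (5) holds with the unperturbed $H$ and $\Gamma$. Up to this time, the proof of Lemma 5(i) therefore holds in the unperturbed coordinates, with bounds independent of $\delta$.

Step 3 of Appendix A1 proceeds forward in time. For a fixed test solution with a late enough start, it shows that with probability $0.99$ the unstable component doubles on every block before time $\delta^{-4}$. The number of these blocks is of order $\delta^{-3/2}$. Inequality (15) transfers the growth to $\theta$. ∎

**Example 2 (Walk with resets).** Modify Example 1 so that at each step, with a small probability $\epsilon$, the new velocity is set to $\zeta$. The symmetry $q\mapsto\zeta q$ remains. Consequently $q$ is uniform and independent of $g$ in stationarity, and $\bar C=I$. The matrices $\bar A$, $N$ and $\Gamma$ commute with rotation by $2\pi/3$, so each is multiplication by a complex number.

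The mean velocity satisfies $\bar g=(1-\epsilon)\rho\bar g+\epsilon\zeta$, so $\bar g/\epsilon\to\frac2{\sqrt3}e^{5\pi i/6}$ as $\epsilon\to0$. By (11), $\bar A$ is multiplication by $a=\gamma\bar g^*-1$, and $H=|a|^2I$. Since $\Gamma$ is continuous in $\epsilon$, we can fix $\epsilon$ so that

$$\operatorname{Re}a<-1,\qquad\operatorname{Im}a\ne0,\qquad\chi>0.$$

The matrix $N$ is multiplication by $n=|a|^2+\iota a$, and $\operatorname{Re}n>0$ because $|a|>1$. Scaling the features by $k>0$ multiplies $(n,\chi)$ by $(k^4,k^2)$ for GTD-M, and by $(1,k^3)$ for the other two algorithms.

## 6 Related Work and Conclusion

The closest work is that of Deb and Bhatnagar (2021a,b), whose momentum schedule comes from Avrachenkov et al. (2022). They give sufficient conditions for convergence under independent sampling.

For Markov noise, Mahadevan et al. (2026) prove stability and convergence of two-timescale SA. Zeng and Doan (2024) obtain optimal rates, up to logarithms, for a multi-timescale scheme with averaged operators and steps of order $1/t$. Lauand and Meyn (2024) treat one-timescale SA with any step-size exponent in $(0,1)$. In these works, stability is decided by the stationary mean field. Corollary 8 shows that no criterion based only on the stationary law of the transitions can decide convergence for all schedules in 𝒜2. Our use of a running maximum follows Lakshminarayanan and Bhatnagar (2017) and Mahadevan et al. (2026).

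Markov noise is known to create a bias proportional to the step size (Huo et al. 2023; Kwon et al. 2024; Lauand and Meyn 2024). The term $\beta\Gamma$ has the same origin, but here it changes stability although it tends to zero. Banman et al. (2022) showed that correlated data can destabilize momentum SGD with a fixed step size, through the different mechanism of parametric resonance. The destabilization of equal-frequency oscillators by small circulatory forces is Merkin's classical theorem (see Udwadia 2017).

We have shown that serial correlation creates such a force in Gradient TD, and that the friction needed on arbitrary trajectories has the sharp exponent $3/4$. This is a worst-case law, since Theorem 6(iii) rules out asymptotic flutter when $H$ has simple eigenvalues. Apart from that theorem, we have not decided the boundary case $\ell=\chi$. Schedules outside 𝒜2, and the exact size of the transients near a repeated eigenvalue, also remain open.

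# Appendix

## A1 Proof of Theorem 2

**Step 1: one block.** Let $x$ be $z$ or a block of $e$, and suppose it follows $(\kappa,S)$. Fix $T>0$. Put $n_0=s$, and let $n_{j+1}$ be the least $t$ with $\sum_{k=n_j}^{t-1}\kappa_k\ge T$. For large $s$ we have $n_{j+1}\le2n_j$.

On block $j$, the martingale differences $M_{k+1}/R_k$ have deterministic bounds whose squares sum to $O(n_j^{-\epsilon})$. By the maximal Azuma–Hoeffding inequality, their partial sums stay below $n_j^{-\epsilon/4}$ except with probability $O(\exp(-cn_j^{\epsilon/2}))$. The sum of these probabilities over $j$ tends to $0$ as $s\to\infty$.

Since $R$ is nondecreasing, summation by parts gives, w.h.p. on every block,

$$\Big|\sum_{k=n_j}^{t-1}M_{k+1}\Big|\le2n_j^{-\epsilon/4}R_t.$$

The remainders sum to $o(1)R_t$ on a block. The discrete Gronwall inequality now yields, w.h.p.,

$$|x_t-e^{T_tS}x_{n_j}|\le\Delta(n_j)R_t,\qquad n_j\le t\le n_{j+1}.\tag{13}$$

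Here $T_t=\min\big(T,\sum_{k=n_j}^{t-1}\kappa_k\big)$. The function $\Delta$ is deterministic, bounded, independent of $s$, and decreases to $0$.

**Step 2: Hurwitz matrices.** Choose $T$ with $\|e^{TS}\|\le1/2$. For $t$ in block $j$ we have $n_{j-l}\ge2^{-l-1}t$, and in particular $2^{-j}\le2s/t$. Iterating (13) gives, for a constant $K$,

$$|x_t|\le K\frac st|x_s|+KR_t\sum_{l\ge0}2^{-l}\Delta(2^{-l-1}t)=K\frac st|x_s|+o(1)R_t.\tag{14}$$

A fast block has $|x_s|\le1/s$, which proves (i).

Now assume (B1), (B2) and $\sigma<0$. For large $s$, (14) gives $R_t\le1+K+R_t/2$. So w.h.p. $R$ is bounded and $(z_t,e_t)\to0$.

Choose $3d+1$ test solutions whose initial states span the state space affinely. On each sample path, every solution is an affine combination of these from time $s$ on. Letting $s\to\infty$ proves a.s. convergence from every initial state.

**Step 3: a growing solution.** Let $\sigma>0$. Write $z=z^++z^-$, where $z^+$ lies in the sum of the generalized eigenspaces with real part $\sigma$, and $z^-$ lies in the sum of the others. Fix a small $\epsilon'>0$. For large $T$, the number $\Lambda=e^{(\sigma-\epsilon')T}$ satisfies

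$$\Lambda\ge4,\qquad|e^{TS}z^+|\ge\Lambda|z^+|,\qquad|e^{TS}z^-|\le\tfrac14\Lambda|z^-|.$$

Start from $e_s=0$, $z_s^-=0$ and $|z_s^+|=1$, and put $a_j=|z^+_{n_j}|$. We claim that, w.h.p., for every $j\ge1$,

$$a_j\ge(\Lambda-1)a_{j-1},\qquad|z^-_{n_j}|\le a_j.$$

Suppose this holds up to $j\ge0$. Then (13) and (B1) give $R_{n_{j+1}}\le K_Ta_j+\frac12R_{n_{j+1}}$, where $K_T$ is independent of $j$ and $s$. For large $s$, both components of the error in (13) are therefore at most $a_j$. Hence

$$a_{j+1}\ge(\Lambda-1)a_j\ge(\Lambda/4+1)a_j\ge|z^-_{n_{j+1}}|,$$

which proves the claim.

**Step 4: the exact rate.** Define the growth of a solution as $\limsup_t\log^+|\psi_t|/\sum_{k\le t}\kappa_k$. Polynomial factors do not affect it, and $\sum_{k\le n_j}\kappa_k\sim jT$. For large $T$, the solution in Step 3 has growth at least $\sigma-2\epsilon'$.

Conversely, $\|e^{rS}\|\le K'e^{(\sigma+\epsilon')r}$ for all $r\ge0$. So (13) and (B1) give

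$$R_{n_{j+1}}\le2\big(1+K'e^{(\sigma+\epsilon')T}\big)R_{n_j}$$

w.h.p. for each test solution. For large $T$, taking affine combinations shows that w.h.p. all solutions have growth at most $\sigma+2\epsilon'$.

The maps after $t_0$ are invertible, so solutions started at $s$ correspond bijectively to solutions started at $t_0$. Let $s\to\infty$. Almost surely, all solutions from $t_0$ have growth at most $\sigma+2\epsilon'$, and at least one has growth at least $\sigma-2\epsilon'$.

The initial states with growth below $\sigma-2\epsilon'$ thus form a proper affine subspace or the empty set, which is Lebesgue null. Let $\epsilon'\to0$ along a sequence and apply Fubini's theorem. From almost every state, the growth is a.s. exactly $\sigma$.

Finally, $p_t=\theta_t-\theta_{t-1}$, and $\|I-\beta_tC_t\|\le1$ for large $t$. For large $s$, equation (2) therefore gives

$$|\psi_t|\le K\Big(|\psi_s|+t\big(1+\max_{s\le k\le t}|\theta_k|\big)\Big).\tag{15}$$

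So $\theta$ has the same growth as $\psi$. ∎

## A2 Proof of Theorem 7(ii)

We have $\mu\lesssim\alpha^{3/4}\ll\omega$. We use Example 2. By Theorem 2, it suffices in each case to verify (B1) and (B2) with $\sigma>0$.

### A2.1 All three algorithms with $\beta\gg\omega$

Lemma 5 applies. The matrices $N$ and $\Gamma$ are complex multiplications, so they are simultaneously diagonalizable, and (7) gives

$$\sigma=\lim\frac1{2\kappa_t}\Big(-\mu_t+\frac{\alpha_t}{\beta_t}\operatorname{Re}n+\chi\beta_t\omega_t\Big).$$

The sum of the last two terms has order $\kappa_t$, and it is at least $2\sqrt{\chi\operatorname{Re}n}\;\alpha_t^{3/4}$. If $\mu\ll\alpha^{3/4}$, then $\sigma>0$.

If $\mu\asymp\alpha^{3/4}$, scale the features until $2\sqrt{\chi\operatorname{Re}n}>\lim\mu_t/\alpha_t^{3/4}$. Again $\sigma>0$. No scaling is used in the remaining cases.

### A2.2 TDC-M with $\beta\lesssim\omega$

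Let $c=\lim\beta_t/\omega_t$. By averaging, $z=(\theta,p/\omega,u)$ follows $(\omega,S)$, where

$$S(\theta,v,u)=\big(v,\ \bar A\theta-(\bar A^T+I)u,\ c(\bar A\theta-u)\big).$$

Its eigenvalues include the roots of

$$f(x)=x^3+cx^2-ax+c|a|^2.$$

If $c=0$, one of the roots $\pm\sqrt a$ has positive real part, since $a$ is not real.

Let $c>0$, and write $a=-a_1+ia_2$ with $a_1>1$. For real $y$ we have $f(iy)=f_1(y)+if_2(y)$, where

$$f_1=c|a|^2+a_2y-cy^2,\qquad f_2=a_1y-y^3.$$

Suppose no root has positive real part. Then the argument of each linear factor of $f(iy)$ is nondecreasing in $y$, so $f_1f_2'-f_2f_1'\ge0$. At $y=\pm\sqrt{a_1}$ this says $f_1(\pm\sqrt{a_1})\le0$. Adding the two inequalities gives $|a|^2\le a_1$, which contradicts $|a|\ge a_1>1$.

### A2.3 GTD-M and GTD2-M with $\beta\lesssim\omega$

Put $\lambda_t=(\alpha_t\beta_t)^{1/3}$, so that $\beta\lesssim\lambda$.

*Case $\mu\lesssim\lambda$.* Let $c_1=\lim\mu_t/\lambda_t$ and $c_2=\lim\beta_t/\lambda_t$. By averaging, $z=(\theta,p/\lambda,\lambda u/\beta)$ follows $(\lambda,S)$, where

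$$S(\theta,v,y)=(v,\ -c_1v-\bar A^Ty,\ \bar A\theta-c_2y).$$

If $c_2>0$, then $\lambda\asymp\omega\gg\mu$ and so $c_1=0$. Thus $c_1c_2=0$, and the eigenvalues are the roots of $x^3+(c_1+c_2)x^2+|a|^2$. None lies on the imaginary axis, and their reciprocals sum to zero. Hence one has positive real part.

*Case $\mu\gg\lambda$.* Put $\nu=\sqrt{\tau\beta}$ and $\kappa=\nu^2/\mu$. Since $\nu^2=\lambda^3/\mu$ and $\tau\gg\mu$, we have

$$\beta\ll\kappa,\qquad\nu^2\ll\kappa\ll\nu\ll\mu.$$

With $v=p/\nu$ and $y=\nu u/\beta$, the recursions become

$$v_{t+1}=(1-\mu_t)v_t-\mu_tA_t^Ty_t+O(1/t)R_t,$$

$$y_{t+1}=y_t+\nu_t(A_t\theta_t+b_t)+o(\kappa_t)R_t.$$

Take $z$ to be the rotation of $(\theta,y)$ given by Lemma 4, and $e=v+\bar A^Ty$. By averaging, $e$ follows $(\mu,-I)$, so (B1) holds.

Let $\tilde\theta_t=\theta_t+(\mu_t^{-1}-1)p_t=\theta_t+o(1)R_t$. By (1) and (B1),

$$\tilde\theta_{t+1}=\tilde\theta_t-\nu_tA_t^Ty_t+O(1/t)R_t,$$

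$$\nu_t\bar A\theta_t=\nu_t\bar A\tilde\theta_t+\kappa_t\bar A\bar A^Ty_t+o(\kappa_t)R_t\quad\text{w.h.p.}$$

Average the recursions for $\tilde\theta$ and $y$, with $c=\epsilon=\nu$ in Lemma 3. Then Lemma 4 applies with

$$J_t=J=\begin{pmatrix}0&-\bar A^T\\\bar A&0\end{pmatrix},\qquad Z=\begin{pmatrix}0&0\\0&\bar A\bar A^T\end{pmatrix}.$$

Since $\operatorname{tr}[Z]=\operatorname{tr}Z>0$, we have $\sigma>0$. This covers every $\beta_t$ allowed by 𝒜2. ∎
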